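# Information limits of decentralized stability analysis for networks of 2D one-port elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many decentralized stability conditions ask each element of a network to pass a local test, which depends on a parameter shared at each frequency. The least possible size of this parameter is determined here, for coupling networks whose lines have a common dynamic factor. The task is to certify every collection of elements with uniformly bounded impedances and admittances, relative to this factor, that keeps the sensitivity at most $1/\varepsilon$ on all weighted graphs. For scalar (1D) one-ports, $\log_2(1/\varepsilon)+O(1)$ bits are necessary and sufficient. For two-dimensional (2D) one-ports, the answer is $\Theta(1/\varepsilon)$ bits. The lower bound comes from explicit stable impedances. It also shows that no fixed semialgebraic local test with finitely many shared real parameters succeeds for every $\varepsilon$. When the weighted degrees are limited to one, and only the impedances are bounded, a 2D lower bound of order $\varepsilon^{-5/2}$ is obtained.

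## I. Introduction

The extent to which decentralized stability conditions can be improved is the subject of this paper. The setting is that of An, Cantoni and Farokhi [1]. A star network of one-ports, with impedances $Z_k$, is connected to a graph of lines with admittances $\gamma_\ell F$. Balanced AC grids with a uniform resistance/reactance ratio are the main example, and there the one-ports are 2D.

In [1, Thm. 2], the elements agree on an angle $\theta$ at each frequency. Each then checks that a scaled positive operator-valued measure (POVM) representation of $Z_kF$ lies in a half-plane determined by $\theta$. This extends the scalar condition of [2]. Other conditions share a richer parameter, such as a plane separating Davis–Wielandt shells [3], gain and phase bounds [4], or a matrix multiplier found by semidefinite programming [5], [6]. It is natural to ask whether some further enrichment removes the conservativeness, and how large the parameter would have to be.

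To answer this, the local test is allowed to be arbitrary. A collection of elements is said to have margin $\varepsilon$ if the sensitivity is at most $1/\varepsilon$ in every network built from it. For $n$-dimensional one-ports with $Z_kF$ and its inverse uniformly bounded, the number of shared bits needed at one frequency to certify all such collections is shown to be

$$
\log_2(1/\varepsilon)+O(1)\quad(n=1),\qquad\qquad \Theta(\varepsilon^{1-n})\quad(n\ge2).
$$

In 1D, a rounded angle is optimal. In 2D, the angle may have to vary over the Bloch sphere, and order $1/\varepsilon$ regions of the sphere can each demand an independent choice of its sign. This construction uses strong lines. A second one gives a 2D lower bound of order $\varepsilon^{-5/2}$ when attention is confined to weighted degrees at most one.

The closest work is that of Peng and Liu [9], who separate the conservativeness of a method from that caused by missing information. Their budget limits what the subsystems report, and is spent on a prescribed menu of quantities. Here each element knows its own model exactly, and the shared information is minimized over all encodings. For switched systems, Ahmadi and Jungers [10] show that several standard classes of Lyapunov functions admit no uniform complexity bound. The bounds below are similar in spirit, but the bit counts do not depend on a class of certificates. Conditions that assign separate multipliers to individual nodes or lines, as is possible in [7], [8], are outside the shared-parameter model; see Remark 1.

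Several ingredients are classical. Pairing a monotone map with a Laplacian-like operator underlies Zames–Falb multipliers [11] and non-Euclidean analysis of diffusive coupling [12]. The passage from monotone maps to contractions is due to Minty [13]. The lower bounds combine disjoint quadratic bumps, as used for the entropy of convex sets [14], with a fooling-set argument [15]. The upper bound adapts the coding of increments along a net [16] to norms that change from point to point.

Section II collects preliminaries, and Section III defines the quantity to be estimated. The bounds are stated in Section IV. A condition of optimal order is assembled in Section V, and a four-element example follows in Section VI. Section VII records what remains open.

## II. Preliminaries

### A. Notation

Write $[N]:=\{1,\dots,N\}$ and $j:=\sqrt{-1}$. The Euclidean and spectral norms are both denoted by $\|\cdot\|$, and the least singular value by $\sigma_{\min}$. The set $\mathcal{RH}_\infty$ consists of the proper, stable, real-rational transfer matrices. Positive constants $c_n,C_n$ depend only on $n$.

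### B. Graphs and monotone maps

A Laplacian $\Lambda$ is that of a finite undirected graph with non-negative weights $\gamma_{kl}$. Its diagonal entries are the weighted degrees. It acts on $e=(e_k)_k$, with $e_k\in\mathbb C^n$, by $(\Lambda e)_k=\sum_l\gamma_{kl}(e_k-e_l)$.

A map $g:\mathbb C^n\to\mathbb C^n$ is *monotone* if $\Re\,(g(x)-g(y))^*(x-y)\ge0$ for all $x,y$. Summing over edges then gives

$$
\sum_k\Re\, g(e_k)^*(\Lambda e)_k\ge0. \tag{1}
$$

The identity plus a 1-Lipschitz map is monotone. A map is *homogeneous* if $g(\lambda x)=\lambda g(x)$ for all $\lambda\in\mathbb C$.

### C. Bumps on the Bloch sphere

For non-zero $x,u\in\mathbb C^n$, let

$$
d(x,u):=\Big(1-\frac{|u^*x|^2}{\|u\|^2\|x\|^2}\Big)^{1/2}.
$$

This is a metric on complex lines, and $\|x\|\,d(x,u)$ is the distance from $x$ to $\mathbb Cu$. For $n=2$, $d$ is half the distance between Bloch vectors. For $n\ge2$, a ball of radius $t\le1$ has normalized invariant measure $t^{2n-2}$.

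**Lemma 1.** Let $u_1,\dots,u_N$ have pairwise distances at least $2r$, let $\beta\in\{\pm1\}^N$, and define

$$
\vartheta(x):=\sum_i\beta_i\max\{0,\;r^2-d(x,u_i)^2\}.
$$

Then $\vartheta$ is locally Lipschitz for $x\neq0$, with $|\vartheta|\le r^2$ and $\|x\|\,\|\nabla\vartheta(x)\|\le2r$ almost everywhere. Moreover,

$$
\beta_i\vartheta(x)\ge r^2-d(x,u_i)^2\qquad\text{for all }i\text{ and all }x\ne0. \tag{2}
$$

*Proof.* Put $d_i:=d(x,u_i)$. At most one term is non-zero at $x$, and $\|x\|\,\|\nabla d_i^2\|=2d_i\sqrt{1-d_i^2}$. This gives the first claims. Inequality (2) is immediate unless a term $l\ne i$ is non-zero. In that case $d_i+d_l\ge2r$ gives $d_i^2+d_l^2\ge2r^2$, so $\beta_i\vartheta\ge d_l^2-r^2\ge r^2-d_i^2$. ∎

## III. Problem formulation

### A. Libraries and their margins

With $\Phi_k:=Z_kF$, the return ratio of the interconnection is $L=(\bigoplus_k\Phi_k)\Lambda$. The interconnection is stable if $(I+L)^{-1}\in\mathcal{RH}_\infty$. The following standard criterion is [1, Lem. 2], whose proof applies to any square transfer matrix.

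**Lemma 2.** If $L\in\mathcal{RH}_\infty$, and $I+\tau L(j\omega)$ is nonsingular for all $\tau\in[0,1]$ and $\omega\in\mathbb R\cup\{\infty\}$, then $(I+L)^{-1}\in\mathcal{RH}_\infty$.

The analysis can therefore proceed one frequency at a time. A *library* is a non-empty set $\mathcal A\subset\mathbb C^{n\times n}$. A *network over* $\mathcal A$ consists of a Laplacian and an element $\Phi_k\in\mathcal A$ at each node, with repetition allowed. The *margin* of $\mathcal A$ is the infimum of $\sigma_{\min}(I+L)$ over all such networks. It is the reciprocal of the worst-case sensitivity. By continuity, it is unchanged if only connected graphs are used.

A network is called *singular* if $I+L$ is singular. For two nodes joined by a line of weight $\gamma$,

$$
\det(I+L)=\det\big(I+\gamma(\Phi_1+\Phi_2)\big). \tag{3}
$$

If the inverses $A_k:=\Phi_k^{-1}$ exist and $w=(I+L)e$, then $A_kw_k=A_ke_k+(\Lambda e)_k$. By (1), every monotone $g$ then satisfies

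$$
\sum_k\Re\,g(e_k)^*A_ke_k\le\sum_k\Re\,g(e_k)^*A_kw_k. \tag{4}
$$

### B. Decentralized conditions

**Definition 1.** A set $\mathcal T\subset\mathbb C^{n\times n}$ is *sound* if no network over it is singular. A *decentralized condition* is a family $\{\mathcal T_\theta\}_{\theta\in\Theta}$ of sound sets. It *accepts* $\mathcal A$ if $\mathcal A\subset\mathcal T_\theta$ for some $\theta$.

Thus $\theta$ is shared, and element $k$ checks that $\Phi_k(j\omega)\in\mathcal T_\theta$. No regularity or computability is assumed. Since $\tau\Lambda$ is again a Laplacian, acceptance at every frequency implies stability whenever $L\in\mathcal{RH}_\infty$.

**Definition 2.** The number $b_n(\varepsilon,\kappa)$ is the least value of $\log_2|\Theta|$ among conditions that accept every library that has margin at least $\varepsilon$ and whose elements satisfy $\|\Phi\|,\|\Phi^{-1}\|\le\kappa$.

Conditions that use knowledge of the graph and its weights, as in [1], are treated in Corollary 1.

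## IV. Main results

### A. The optimal number of shared bits

**Theorem 1.** Let $\kappa\ge\sqrt2$ and $0<\varepsilon\le1/288$. Then

$$
\log_2\frac1{7\varepsilon}\le b_1(\varepsilon,\kappa)\le\log_2\frac{4\kappa^2}{\varepsilon},
$$

and for $n\ge2$,

$$
\Big(\frac1{16\varepsilon}\Big)^{n-1}\le b_n(\varepsilon,\kappa)\le C_n\Big(\frac{\kappa^2}{\varepsilon}\Big)^{n-1}.
$$

The case $n=1$ is treated in Appendix F. For $n\ge2$, the upper bound is proved in Section V and the lower bound next.

### B. Exponentially many incompatible libraries

Given pairs $\Phi_i^\pm$, $i\in[N]$, and signs $\beta\in\{\pm\}^N$, write $\mathcal A_\beta:=\{\Phi_i^{\beta_i}:i\in[N]\}$.

**Theorem 2.** Let $n\ge2$ and $0<\delta\le1/144$. There are $N\ge(8\delta)^{1-n}$ unit vectors $u_i\in\mathbb C^n$ for which the matrices

$$
\Phi_i^\pm:=\big(I-u_iu_i^*+(-\delta\pm j)I\big)^{-1} \tag{5}
$$

have singular values in $[1/\sqrt2,1]$ and the following properties.

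1. Every library $\mathcal A_\beta$ has margin at least $\delta/2$.
2. Joining $\Phi_i^+$ to $\Phi_i^-$ with weight $\gamma:=(1+\delta^2)/(2\delta)$ gives a singular network.
3. There are $Z_i^\pm\in\mathcal{RH}_\infty$ with $Z_i^\pm(j)=\Phi_i^\pm$ such that, for $F=I$ and each $\beta$, every network built from $\{Z_i^{\beta_i}\}_{i\in[N]}$ is stable, with $\|(I+L)^{-1}\|_\infty\le20/\delta$.

The proof is in Appendix A. By item 2, no sound set contains two of the $2^N$ libraries. Taking $\delta=2\varepsilon$ gives the lower bound in Theorem 1.

Incompatibility also arises at bounded loop gain.

**Theorem 3.** Let $n\ge1$. For all sufficiently small $\delta>0$, there are $N\ge c_n\delta^{-(4n-3)/2}$ pairs $\Phi_i^\pm\in\mathbb C^{n\times n}$, of norm at most $4$, with the following properties.

1. For each $\beta$, every network over $\mathcal A_\beta$ with weighted degrees at most one has $\sigma_{\min}(I+L)\ge\delta/3$.
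2. Joining $\Phi_i^+$ to $\Phi_i^-$ with weight $\gamma:=1/(1+2\delta)$ gives a singular network.

The proof is in Appendix B. Suppose that margin and soundness both refer only to weighted degrees at most one, and that all elements of norm at most $4$ are admitted. Then 2D elements require $\Omega(\varepsilon^{-5/2})$ bits. In this regime even 1D elements require $\Omega(\varepsilon^{-1/2})$ bits.

### C. Conditions with real parameters and a known graph

**Corollary 1.** Take $N\ge2$ pairs and the weight $\gamma$ from Theorem 2 or 3. Let $\{\mathcal T_\theta\}_{\theta\in\Theta}$ accept every $\mathcal A_\beta$. In place of soundness, assume only that each $\mathcal T_\theta$ guarantees nonsingularity on the ring with $2N$ nodes and all weights $\gamma/2$.

1. The parameter set satisfies $|\Theta|\ge2^N$.
2. If $\Theta\subset\mathbb R^D$, and $\{\theta\in\Theta:\Phi\in\mathcal T_\theta\}$ is convex for each $\Phi$, then $D\ge N$.
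3. If the $\mathcal T_\theta$ are sections of a semialgebraic set $\mathcal S\subset\mathbb C^{n\times n}\times\mathbb R^D$, then $N$ is bounded in terms of $\mathcal S$ alone.

*Proof.* Place $\Phi_i^+$ and $\Phi_i^-$ alternately around the ring. Repeating the two-node null vector shows that this network is singular. So no $\mathcal T_\theta$ contains both elements, and the parameters $\theta_\beta$ that accept the libraries $\mathcal A_\beta$ are distinct.

Under the hypothesis of item 2, the convex hulls of $\{\theta_\beta:\beta_i=+\}$ and $\{\theta_\beta:\beta_i=-\}$ are disjoint. Hence there are affine functions $\lambda_i$ with $\beta_i\lambda_i(\theta_\beta)>0$ for all $\beta$. If $N>D$, some non-trivial combination $\sum_i t_i\lambda_i$ is constant. It is positive at $\theta_\beta$ when $\beta$ matches the signs of $t$, and negative at $\theta_{-\beta}$, which is impossible.

Finally, $\Phi_i^+\in\mathcal T_{\theta_\beta}$ exactly when $\beta_i=+$. The family therefore has Vapnik–Chervonenkis dimension at least $N$. This dimension is finite for the sections of a semialgebraic set [17]. ∎

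Item 3 applies to [1, Thm. 2] with freely chosen POVMs, on taking $(\cos\theta,\sin\theta,\gamma)$ as the parameter. It continues to apply if a common field-of-values scaling or a common quadratic multiplier is added. Every such condition rejects some uniform ring whose elements are stable, with bounded sensitivity, on all networks.

**Remark 1.** Negotiation does not remove the cost of certifying a library for all networks. In Theorem 2, let one party hold $\{\Phi_i^+:i\in S\}$ and another hold $\{\Phi_i^-:i\in S'\}$. The union has margin at least $\delta/2$ if $S\cap S'=\emptyset$, and margin zero otherwise. Deciding whether two subsets of $[N]$ are disjoint takes $\Omega(N)$ bits of communication, even with interaction and bounded-error randomization [18].

## V. Choosing the multipliers

### A. Multipliers on the Bloch sphere

Let $\mathcal H$ be the set of homogeneous 1-Lipschitz maps $h:\mathbb C^n\to\mathbb C^n$. Define

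$$
\psi_h(a,A):=\Re\,(a-h(a))^*A\,(a+h(a)),
$$

and let $\mathcal T(h)$ consist of the invertible $\Phi$ with $\psi_h(a,\Phi^{-1})>0$ for all unit $a$. For $n=2$, this is one inequality at each point of the Bloch sphere.

If $h$ has Lipschitz constant less than one, then $\mathcal T(h)$ is sound. Indeed, $a\mapsto a+h(a)$ is then a bijection, and $g(a+h(a)):=a-h(a)$ defines a monotone map. Applying (4) with $w=0$ forces $e=0$.

The next lemma is a convex duality statement, proved in Appendix C.

**Lemma 3.** Let $n\ge1$, let $\mathcal A$ be a library as in Definition 2, and put $\mu:=\varepsilon/\kappa$. There is $h\in\mathcal H$ with $\psi_h(a,\Phi^{-1})\ge\mu$ for all unit $a$ and all $\Phi\in\mathcal A$.

### B. Smoothing and encoding

Describing a general Lipschitz function on the Bloch sphere to accuracy $\varepsilon$ takes order $\varepsilon^{-2}$ bits. Two observations reduce the cost here. Smoothing $h$ at scale $r$ perturbs the local inequalities by only $O(r^2)$. After smoothing, a bounded number of bits per cell of radius $r$ is enough to preserve positivity.

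Let $n\ge2$. Let $U$ be a random unitary matrix whose density with respect to Haar measure is proportional to $\exp(-\|U-I\|/r)$. For unit $a$, define

$$
\ell_{h,a}(A):=\mathbb E\,\psi_h(Ua,A).
$$

**Lemma 4.** For $0<r\le c_n$ and $h\in\mathcal H$, there is $\tilde h\in\mathcal H$, with Lipschitz constant less than one, such that

$$
|\psi_{\tilde h}(a,A)-\ell_{h,a}(A)|\le C_nr^2\|A\|\qquad\text{for all unit }a\text{ and all }A.
$$

**Lemma 5.** For $0<r\le1$, the set $\mathcal H$ can be partitioned into at most $2^{C_nr^{2-2n}}$ classes with the following property. If $h,h'$ are in the same class, and $\psi_h(a,A)\ge\mu>0$ for all unit $a$, then

$$
\ell_{h',a}(A)\ge\tfrac12\big(\mu-r^2\|A\|\big)\qquad\text{for all unit }a.
$$

These are proved in Appendices D and E.

*Proof of the upper bound in Theorem 1 for $n\ge2$.* Choose one representative $h'$ from each class, and take the sound sets $\mathcal T(\tilde h')$ as the decentralized condition. Given $\mathcal A$, let $h$ be supplied by Lemma 3, and let $h'$ represent its class. For $\Phi\in\mathcal A$ and unit $a$, Lemmas 4 and 5 give

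$$
\psi_{\tilde h'}(a,\Phi^{-1})\ge\frac{\varepsilon}{2\kappa}-\Big(C_n+\frac12\Big)\kappa r^2 .
$$

This is positive when $r^2$ is a small enough multiple of $\varepsilon/\kappa^2$. The count in Lemma 5 is then the stated bound. ∎

## VI. Example: four 2D one-ports

Let $H_1,H_3$ be the real Pauli matrices, and put $\nu_i(x):=x^*H_ix/\|x\|^2$. In (5), take $\delta=1/16$. Use the two eigenvectors of $H_3$ with sign $+$, and the two eigenvectors of $H_1$ with sign $-$.

Define $\vartheta:=(\nu_3^2-\nu_1^2)/8$ and $g(x):=(1+j\vartheta(x))x$. Since $|\vartheta|\le1/8$ and $\|x\|\,\|\nabla\vartheta\|\le1/2$, the map $g$ is monotone. For unit $x$ and either element with sign $+$,

$$
\Re\,g(x)^*\Phi^{-1}x\ \ge\ \frac{1-|\nu_3|}{2}+\frac{2\nu_3^2-1}{8}-\frac1{16}\ \ge\ \frac1{16}.
$$

The other two elements are handled in the same way. By (4), the library has margin at least $1/32$.

Now place the four elements on a ring with equal weights $\gamma\ge257/64$. Their selected eigenvalues are $\varphi:=1/(j-\delta)$ and $\bar\varphi$, with real part $-16/257$. The condition of [1] would require $4\gamma\,\Re\varphi>-1$, so it fails.

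Every common quadratic multiplier fails too. Such a multiplier is a Hermitian $\Pi\in\mathbb C^{4\times4}$ with

$$
\begin{bmatrix}\Phi_k\\ I\end{bmatrix}^*\Pi\begin{bmatrix}\Phi_k\\ I\end{bmatrix}\succ0,\qquad
\begin{bmatrix}I\\ -\lambda I\end{bmatrix}^*\Pi\begin{bmatrix}I\\ -\lambda I\end{bmatrix}\preceq0\quad(0\le\lambda\le4\gamma).
$$

Let $q(\zeta)$ be the trace of the first form with $\zeta I$ in place of $\Phi_k$. The constraint at $\lambda=0$ makes $q$ concave. Summing the element constraints over each eigenbasis gives $q(\varphi)>0$ and $q(\bar\varphi)>0$. Hence $q(-16/257)>0$, contrary to the constraint at $\lambda=257/16$.

## VII. Conclusion

For elements with bounded impedance and admittance, and margin $\varepsilon$ on all networks, the optimal shared parameter has order $\log(1/\varepsilon)$ bits in 1D and order $1/\varepsilon$ bits in 2D. The 2D upper bound is an existence result, and no efficient way of finding the parameter is claimed. Remaining questions include: (i) whether the exponent $5/2$ for bounded weighted degree is sharp; (ii) the dependence on $\kappa$; and (iii) the cost of heterogeneous line dynamics.

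## Appendix A. Proof of Theorem 2

Put $r^2:=2\delta$, and choose a maximal set of unit vectors $u_i$ with pairwise distances at least $2r$. The balls of radius $2r$ about them cover all lines, so $N\ge(2r)^{2-2n}=(8\delta)^{1-n}$.

The matrix $A_i^\pm:=(\Phi_i^\pm)^{-1}$ is normal, with eigenvalues $-\delta\pm j$ and $1-\delta\pm j$. This gives the singular value bounds. Also,

$$
(\Phi_i^++\Phi_i^-)u_i=-\frac{2\delta}{1+\delta^2}\,u_i,
$$

so item 2 follows from (3).

Fix $\beta$, take $\vartheta$ from Lemma 1, and set $g(x):=(1+j\vartheta(x))x$ with $g(0):=0$. The map $x\mapsto\vartheta(x)x$ has Lipschitz constant at most $r^2+2r<1$, so $g$ is monotone. Further, $\|g(x)\|\le1.01\|x\|$. For $A=A_i^{\beta_i}$ and unit $x$, (2) gives

$$
\Re\,g(x)^*Ax=d(x,u_i)^2-\delta+\beta_i\vartheta(x)\ge\delta. \tag{6}
$$

Thus (4) yields $\delta\|e\|^2\le2\|e\|\,\|w\|$, which is item 1.

For item 3, write $A=A_R+jA_I$ with real matrices $A_R,A_I$, so that $\|A_I\|\le\sqrt2$. With $\rho:=\delta/10$, define

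$$
\alpha(s):=\frac{s-1}{s+1},\qquad \nu(s):=\frac{s^2+1}{s^2+\rho s+1},\qquad \hat A(s):=A_R+\alpha(s)A_I+6\nu(s)I.
$$

Then $\hat A\in\mathcal{RH}_\infty$ depends only on $A$, and $\hat A(j)=A$.

Let $s=j\omega$ with $\omega>0$, and put $\xi:=|\omega-1/\omega|$. Direct calculation gives $\Re\nu=|\nu|^2=\xi^2/(\xi^2+\rho^2)$ and

$$
|\alpha-j|=\frac{\sqrt2\,|\omega-1|}{\sqrt{1+\omega^2}}\le\sqrt2\min\{1,\xi\}\le\sqrt2\,(\rho+2|\nu|^2).
$$

The last step holds because $\xi>\rho$ implies $|\nu|^2>1/2$. By (6) and $|\vartheta|\le2\delta$, every unit $x$ satisfies

$$
\begin{aligned}
\Re\,g(x)^*\hat A(j\omega)x&\ge\delta-\tfrac52(\rho+2|\nu|^2)+6|\nu|^2-12\delta|\nu|\\
&\ge\tfrac34\delta-36\delta^2\ \ge\ \delta/2 .
\end{aligned}
$$

This extends to $\omega=0$ and $\omega=\infty$ by continuity.

For any network, let $G:=\bigoplus_k\hat A_k+\Lambda$. The last inequality, (1), and $\Re\,g(x)^*x=\|x\|^2$ show that $(1-\tau)I+\tau G(j\omega)$ is nonsingular for $\tau\in[0,1]$ and $\omega\in[0,\infty]$. Negative frequencies follow by conjugation. Lemma 2, applied to $G-I$, gives $G^{-1}\in\mathcal{RH}_\infty$.

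The case of a single node shows that $Z:=\hat A^{-1}\in\mathcal{RH}_\infty$. In general, $(I+L)^{-1}=G^{-1}\bigoplus_k\hat A_k\in\mathcal{RH}_\infty$. Finally, $\|\hat A(j\omega)\|\le8+\sqrt2$, so (4) gives $(\delta/2)\|e\|^2\le10\|e\|\,\|w\|$. ∎

## Appendix B. Proof of Theorem 3

*The elements.* For $z=(f,u)\in\mathbb C^{2n}$, write $z^\dagger:=(-f,u)$. Consider the lines spanned by $(v,-jy)$, where $\|v\|=1$, $\|y\|<1$, and $v^*y$ is real and exceeds $1/2$. They form a non-empty open part of the hypersurface $\Re f^*u=0$, which has real dimension $4n-3$ in the space of lines. This part is at positive distance from its image under $\dagger$, because $\Im(f^*u)/\|z\|^2<-1/4$ on it.

Put $r^2:=300\delta$. For small $\delta$, there are therefore $N\ge c_n\delta^{-(4n-3)/2}$ pairs $(v_i,y_i)$ such that the $2N$ vectors $z_i^\pm:=(v_i,\mp jy_i)$ have pairwise $d$-distances at least $2r$. Define

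$$
P_i:=I-v_iv_i^*,\qquad H_i:=y_iv_i^*+v_iy_i^*-(v_i^*y_i)v_iv_i^*,\qquad \Phi_i^\pm:=P_i-(\tfrac12+\delta)I\pm jH_i .
$$

Here $H_i$ is Hermitian, $H_iv_i=y_i$, and $\|H_i\|\le3$. Thus $\|\Phi_i^\pm\|\le4$. Item 2 follows from (3) and $(\Phi_i^++\Phi_i^-)v_i=-(1+2\delta)v_i$.

Fix $\beta$. Apply Lemma 1 in $\mathbb C^{2n}$, with sign $+$ at each $z_i^{\beta_i}$ and sign $-$ at each $z_i^{-\beta_i}$. Set $\Psi(z):=-\|z\|^2\vartheta(z)/75$ and $\Psi(0):=0$. Since $\dagger$ is unitary and exchanges the lines of $z_i^+$ and $z_i^-$,

$$
\Psi(z^\dagger)=-\Psi(z),\qquad\|\nabla\Psi(z)\|\le4r\|z\|/75. \tag{7}
$$

Given a network over $\mathcal A_\beta$ with weighted degrees at most one, and any $e$, put

$$
f:=\Lambda e,\qquad u:=e-f/2,\qquad w:=(I+L)e,\qquad z_k:=(f_k,u_k),\qquad R^2:=\sum_k\|z_k\|^2 .
$$

*The element inequality.* At a node carrying $\Phi_i^{\beta_i}$,

$$
u_k=w_k-(P_i-\delta I+j\beta_iH_i)f_k .
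$$

It follows that $\Re f_k^*u_k\le\|f_k\|\,\|w_k\|-\|P_if_k\|^2+\delta\|f_k\|^2$, and that

$$
\|z_k-(v_i^*f_k)z_i^{\beta_i}\|\le5\|P_if_k\|+\delta\|f_k\|+\|w_k\| .
$$

With (2), the latter gives $\Psi(z_k)\le\|P_if_k\|^2+\delta^2\|f_k\|^2+\|w_k\|^2-4\delta\|z_k\|^2$. Summing over nodes, with $X:=\Re f^*u$,

$$
X+\sum_k\Psi(z_k)\le R\|w\|+\|w\|^2-2\delta R^2. \tag{8}
$$

*The network inequality.* The matrix $W:=I-\Lambda$ is symmetric, with non-negative entries and unit row sums. Expansion in powers of $\Lambda$ gives

$$
X=u^*\Lambda u+\tfrac14f^*(I+W)f=\sum_{k,l}W_{kl}\big(\tfrac12\|u_k-u_l\|^2+\tfrac18\|f_k+f_l\|^2\big).
$$

Hence $\sum_{k,l}W_{kl}\|z_k-z_l^\dagger\|^2\le8X$. By (7) and the Cauchy–Schwarz inequality,

$$
\Big|\sum_k\Psi(z_k)\Big|=\frac12\Big|\sum_{k,l}W_{kl}\big(\Psi(z_k)-\Psi(z_l^\dagger)\big)\Big|\le\frac{2r}{75}\sqrt{2R^2}\sqrt{8X}.
$$

Minimizing over $X\ge0$ shows that the left side of (8) is at least $-16r^2R^2/75^2\ge-\delta R^2$.

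Thus $\delta R^2\le R\|w\|+\|w\|^2$, which forces $\|w\|\ge\delta R/2$. Since $\|e\|=\|u+f/2\|\le\sqrt5R/2$, item 1 follows. ∎

## Appendix C. Proof of Lemma 3

For a network over $\mathcal A$, write $\mathbf A:=\bigoplus_k\Phi_k^{-1}$. The hypotheses give

$$
\|(\mathbf A+\Lambda)e\|\ge\mu\|e\|. \tag{9}
$$

*Finitely many points.* Fix distinct $x_1,\dots,x_m\in\mathbb C^n$, and finitely many inverses $A_s$ of members of $\mathcal A$. Let $\mathcal G$ be the closed convex cone of tuples $(g_i)$ with $\Re(g_i-g_l)^*(x_i-x_l)\ge0$ for all $i,l$. The claim is that some $g\in\mathcal G$ satisfies

$$
Q_{is}(g):=\|g_i\|^2-2\Re\,g_i^*A_sx_i+\mu^2\|x_i\|^2\le0\qquad\text{for all }i,s. \tag{10}
$$

The set of arrays that dominate $Q(g)$ entrywise, for some $g\in\mathcal G$, is convex. It is closed by coercivity. If it excludes zero, separation gives weights $p_{is}\ge0$ with $\inf_{\mathcal G}\sum p_{is}Q_{is}>0$. Each $Q_{is}$ is bounded below, so the weights can be increased slightly and rescaled to positive integers.

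Create $p_{is}$ nodes with element $A_s^{-1}$ and $e_k=x_i$, and group the nodes by $i$. Let $\mathcal K$ be the cone of vectors $\Lambda e+y$, where $\Lambda$ is any Laplacian and $y$ sums to zero on each group. It is finitely generated, hence closed.

Let $\Lambda_0$ be the Laplacian of unit-weight cliques on the groups. Then $\Lambda_0e=0$, and each such $y$ equals $\Lambda_0v$ for some $v$. As $t\to\infty$,

$$
(\mathbf A+\Lambda+t\Lambda_0)(e+v/t)\to\mathbf Ae+\Lambda e+y .
$$

So by (9), the least-norm point $g$ of $\mathbf Ae+\mathcal K$ has $\|g\|\ge\mu\|e\|$.

Optimality gives $\Re\,g^*z\ge0$ for all $z\in\mathcal K$, and $\|g\|^2=\Re\,g^*\mathbf Ae$. The first property makes $g$ constant on each group, with values forming a member of $\mathcal G$. The second gives $\sum p_{is}Q_{is}(g)=\mu^2\|e\|^2-\|g\|^2\le0$. This contradiction proves the claim.

*All points.* Inequality (10) implies $\|g_i\|\le2\kappa\|x_i\|$. By Tychonoff's theorem, the monotone maps that satisfy (10) at every point, and for every member of $\mathcal A$, form a non-empty compact convex set under pointwise convergence. This set is preserved by the maps $g\mapsto\lambda^{-1}g(\lambda\,\cdot)$, $\lambda\in\mathbb C\setminus\{0\}$. These are commuting, continuous and affine, so the Markov–Kakutani theorem supplies a common fixed point. Dividing it by $\mu$ gives a homogeneous monotone $g$ for which $y=g(x)$ satisfies

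$$
2\Re\,y^*\Phi^{-1}x\ge\mu(\|x\|^2+\|y\|^2)\qquad\text{for all }\Phi\in\mathcal A. \tag{11}
$$

*Passing to $h$.* Let $G(x)$ be the closed convex hull of all limits of $g(x_t)$ with $x_t\to x$. Monotonicity and (11) pass to all pairs $(x,y)$ with $y\in G(x)$.

The assignment $(x+g(x))/2\mapsto(x-g(x))/2$ is well defined and 1-Lipschitz. By Kirszbraun's theorem, it has a 1-Lipschitz extension $h$ to $\mathbb C^n$. Given $a$, put $x:=a+h(a)$ and $y:=a-h(a)$. The Lipschitz bound gives $\Re(g(x+tv)-y)^*v\ge0$ for all $v$ and all $t>0$. Since $g$ is locally bounded, letting $t\downarrow0$ shows that no hyperplane strictly separates $y$ from $G(x)$. Thus $y\in G(x)$, and (11) gives $\psi_h(a,\Phi^{-1})\ge\mu\|a\|^2$.

By monotonicity, at most one pair with $y\in G(x)$ has $x+y=2a$. The extension is therefore unique. As $\lambda^{-1}h(\lambda\,\cdot)$ is also an extension, $h$ is homogeneous. ∎

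## Appendix D. Proof of Lemma 4

For $0<t\le2$, the Haar measure of $\{\|U-I\|\le t\}$ lies between constant multiples of $t^{n^2}$. Summing over shells of width $r$ gives $\Delta:=\mathbb E\|U-I\|^2\le C_nr^2$.

The law of $U$ is invariant under unitary conjugation and under $U\mapsto U^*$. Hence $\mathbb EU=cI$ with $c$ real. For unit $a$,

$$
0<1-c=\tfrac12\mathbb E\|Ua-a\|^2\le\Delta/2 .
$$

So $0<c<1$ for small $r$. The map $\tilde h(a):=c\,\mathbb E\,h(Ua)$ is homogeneous and $c$-Lipschitz.

Put $z(a):=(a,h(a))$ and $\bar z:=\mathbb E\,z(Ua)$. The real quadratic form $Q(a,b):=\Re(a-b)^*A(a+b)$ satisfies $|Q(z)|\le\|A\|\,\|z\|^2$. Therefore

$$
|\ell_{h,a}(A)-Q(\bar z)|=|\mathbb E\,Q(z(Ua)-\bar z)|\le\|A\|\,\mathbb E\|z(Ua)-z(a)\|^2\le2\Delta\|A\| .
$$

The vectors $\bar z$ and $(a,\tilde h(a))$ have norms at most $\sqrt2$, and differ by at most $\sqrt2(1-c)$. So $|Q(\bar z)-\psi_{\tilde h}(a,A)|\le2\Delta\|A\|$ as well. ∎

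## Appendix E. Proof of Lemma 5

Regard $\mathbb C^{n\times n}$ as a real space of dimension $D=2n^2$. For unit $a$, define the norm

$$
M_{h,a}(A):=\mathbb E|\psi_h(Ua,A)|+r^2\|A\| .
$$

It lies between $r^2\|A\|$ and $3\|A\|$, and it dominates $|\ell_{h,a}(A)|$. Both $M_{h,a}$ and $\ell_{h,a}$ depend only on the line of $a$.

*Nearby points.* Suppose $d(a,a')\le tr$. After a change of phase, $\|a-a'\|\le2tr$. There is a unitary $V$ with $Va=a'$ and $\|V-I\|=\|a-a'\|$: take an element of $SU(2)$ on a plane containing both vectors, and the identity on its complement. The densities of $UV$ and $U$ are within a factor $e^{2t}$ of each other. Thus

$$
M_{h,a'}\le e^{2t}M_{h,a},\qquad|\ell_{h,a'}-\ell_{h,a}|\le(e^{2t}-1)M_{h,a}. \tag{12}
$$

Set $K:=2\sqrt D$ and $\eta:=1/(16K)$. Take a maximal $\eta r$-separated set of lines, with unit representatives $a_1,\dots,a_m$. Comparing measures gives $m\le(2/(\eta r))^{2n-2}$. The space of lines is connected, so the $a_i$ can be ordered with each one after the first within $2\eta r$ of an earlier one. By (12), the two corresponding norms are within a factor of two.

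*Encoding the norms.* Call a linear map $T$ into $\mathbb R^D$ a *frame* for a norm $M$ if $\|TA\|\le M(A)\le K\|TA\|$ for all $A$. There is a finite set $\mathcal F$ of matrices, depending only on $D$, with this property: if $T$ is a frame for $M$, and $M/2\le M'\le2M$, then $ST$ is a frame for $M'$ for some $S\in\mathcal F$.

To see this, use John's ellipsoid theorem to obtain $S_0$ with $\|S_0x\|\le M'(T^{-1}x)\le\sqrt D\|S_0x\|$ for all $x$. The singular values of $S_0$ lie in $[1/K,2K]$. A fixed finite net therefore contains an $S$ close enough to $\frac34S_0$ that $\frac12\|S_0x\|\le\|Sx\|\le\|S_0x\|$ for all $x$, which suffices.

Start from a fixed frame for $2\|\cdot\|$. Pass through the norms $M_{h,a_1}+2^{-t}\|\cdot\|$ for $t=0,\dots,\lceil2\log_2(1/r)\rceil$, and then to $M_{h,a_1}$. Consecutive norms are within a factor of two. Next, reach each remaining $M_{h,a_i}$ from its earlier neighbour. In this way, frames $T_i$ for all the $M_{h,a_i}$ are specified by $O(m+\log(1/r))$ symbols from $\mathcal F$.

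*Encoding the functionals.* Each $\ell_{h,a_i}\circ T_i^{-1}$ lies in the Euclidean ball of radius $K$. Record its cell in a fixed finite partition of this ball into sets of diameter at most $1/4$. The complete code has at most $C_nr^{2-2n}$ bits. Fix one code for each $h$, and let maps with the same code form a class.

*Comparison.* If $h,h'$ have the same code, then they have the same frames. Consequently,

$$
M_{h',a_i}\le KM_{h,a_i},\qquad|\ell_{h',a_i}-\ell_{h,a_i}|\le\tfrac14M_{h,a_i}.
$$

Given a unit $a$, choose $a_i$ within distance $\eta r$. By (12) for $h'$, and $e^{2\eta}-1\le4\eta$,

$$
|\ell_{h',a}-\ell_{h,a_i}|\le\big(4\eta K+\tfrac14\big)M_{h,a_i}=\tfrac12M_{h,a_i}.
$$

If $\psi_h(\cdot,A)\ge\mu>0$ on unit vectors, then $\ell_{h,a_i}(A)\ge\mu$ and $M_{h,a_i}(A)=\ell_{h,a_i}(A)+r^2\|A\|$. Substitution gives $\ell_{h',a}(A)\ge\frac12(\mu-r^2\|A\|)$. ∎

## Appendix F. Proof of Theorem 1 for $n=1$

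For $|\theta|<\pi/2$, the half-plane $\{\Phi:\Re(e^{j\theta}\Phi)>0\}$ is sound, by (4) with $g(x)=e^{j\theta}x$.

In Lemma 3, $h(a)=h_0a$ with $|h_0|\le1$. The number $(1-\bar h_0)(1+h_0)$ has non-negative real part and modulus at most two. Hence some $\theta\in[-\pi/2,\pi/2]$ satisfies $\Re(e^{-j\theta}\Phi^{-1})\ge\varepsilon/(2\kappa)$ throughout $\mathcal A$. Positivity survives any change in $\theta$ smaller than $\varepsilon/(2\kappa^2)$. The midpoints of $\lfloor4\kappa^2/\varepsilon\rfloor$ equal subintervals of $[-\pi/2,\pi/2]$ therefore suffice.

For the lower bound, consider the libraries $\{3\varepsilon+t+j,\;3\varepsilon-t-j\}$ with $|t|\le1/2$. Their elements have modulus in $[1,\sqrt2]$. With $g(x)=(1+jt)x$, both elements satisfy $\Re\,g(x)^*\Phi^{-1}x\ge3\varepsilon|x|^2/2$. By (4), the margin is at least $\varepsilon$.

Choose at least $1/(7\varepsilon)$ values of $t$, spaced $7\varepsilon$ apart. For $t<t'$, the first element at $t$ and the second at $t'$ sum to $6\varepsilon+t-t'<0$. By (3), no sound set contains both libraries. ∎
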